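\documentclass[11pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Norm}[1]{\left\|#1\right\|}
\newcommand{\Col}[1]{\operatorname{col}\left\{#1\right\}}
\newcommand{\Diag}[1]{\operatorname{diag}\left\{#1\right\}}
\newcommand{\Vc}{\operatorname{vec}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bd}{\bm{d}}
\newcommand{\bk}{\bm{k}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bH}{\bm{H}}
\newcommand{\bP}{\bm{P}}
\newcommand{\bF}{\bm{F}}
\newcommand{\bB}{\bm{\mathcal{B}}}
\newcommand{\CalB}{\mathcal{B}}
\newcommand{\CalC}{\mathcal{C}}
\newcommand{\CalE}{\mathcal{E}}
\newcommand{\err}{\widetilde{\bm{w}}}

\begin{document}

\title{A Random-Walk Proof of Stability for Multitask Diffusion}
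\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the multitask diffusion strategy of Wang, Tay and Hu. Their main theorem says that the strategy is stable in the mean, for all cooperation weights, under the step-size condition of an isolated node, and that it is asymptotically unbiased if the cluster parameters share a mean. We obtain both claims from one identity, which traces an estimate backward along a random walk and writes its mean as a geometrically decaying series. The proof needs no network matrix, block maximum norm or fixed-point theorem. We also give a short proof of their mean-square stability criterion by reversing the order of the data, and remove one of its hypotheses. The same walk then shows that mean-square stable nodes always form a mean-square stable network.
\end{abstract}

\section{Introduction}\label{sec:intro}
\IEEEPARstart{D}{iffusion} strategies let the nodes of a network learn from streaming data without a fusion center. Each node takes a least-mean-squares (LMS) step and averages the result with those of its neighbors \cite{Sayed}. An attraction of this design is that nodes that are stable in the mean on their own remain so when they cooperate, which can fail for consensus strategies \cite{TuSayed}.

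In a multitask network, different clusters of nodes estimate different parameters. The strategy in \cite{CRS14} couples the clusters through a regularizer, whose weight enters the stability condition. Wang, Tay and Hu \cite{WTH} replaced the regularizer by a second averaging step, and called the result the Multitask Adapt, Inter-cluster cooperation, and then Combine (MAIC) strategy. Their main result \cite[Theorem~1]{WTH} establishes its mean stability for all weights, and its asymptotic unbiasedness for parameters with a common mean. A second result \cite[Theorem~2]{WTH} characterizes its mean-square stability.

The existing proofs of such results that we know treat the network as a single large system. The proof in \cite{WTH} follows the method of \cite{Sayed}, which was applied to multitask data in \cite{CRS15}. It stacks the errors of all nodes, derives a recursion with a drift term, and bounds the spectral radius of the coefficient matrix through lemmas on the block maximum norm \cite{TYS,Sayed}. The reference \cite{ChenSayed} gives the most direct alternative: it shows that the noise-free network update is a contraction in that norm, and applies Banach's theorem. Contraction of the network update also underlies recent analyses of decentralized gradient descent \cite{LM,VMD}.

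In this paper, we follow one estimate backward in time. Our contributions are these:
\begin{itemize}
\item We prove \cite[Theorem~1]{WTH} in full, for node-dependent step-sizes and covariances and arbitrary admissible weights. The only bound needed is on a product of single-node matrices.
\item We prove both directions of \cite[Theorem~2]{WTH} without a variance relation or an analysis of cross terms, and without assuming mean stability.
\item We deduce that mean-square stability passes from the nodes to the network, with no small step-size approximation.
\end{itemize}
Both of our devices are borrowed. Representing repeated averaging by a random walk is standard in opinion dynamics; the closest instances we know are the formulas for equilibrium opinions with stubborn agents in \cite{ACFO,GS}. Reversing the order of random maps is the classical method of backward iteration \cite{DF}, \cite[Eq.~(2.1)]{Erh}. Our part is their application to the theorems of \cite{WTH}. No result from these references is used in the proofs.

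Section~\ref{sec:model} recalls the model and the strategy. Section~\ref{sec:analysis} contains the stability results, Section~\ref{sec:compare} compares the arguments with earlier ones, and Section~\ref{sec:conclusion} concludes. The main theorem requires only Section~\ref{ssec:recursion} and Appendix~\ref{app:mean}.

\emph{Notation.} Random quantities are set in boldface, and vectors are columns. We write $\Norm{\cdot}$ for the Euclidean norm and the matrix norm it induces, $\Norm{\cdot}_F$ for the Frobenius norm, $\rho(\cdot)$ for the spectral radius, $\lambda_{\max}(\cdot)$ for the largest eigenvalue, and $\otimes$ for the Kronecker product. The operators $\Col{\cdot}$, $\Diag{\cdot}$ and $\Vc(\cdot)$ respectively stack vectors, form a block diagonal matrix, and stack the columns of a matrix.

\section{Problem Formulation and Multitask Diffusion}\label{sec:model}
This section restates the setting of \cite{WTH}.

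\subsection{Network and Data Model}
There are $N$ nodes, partitioned into clusters. Node $k$ estimates a random vector $\bw_k^\circ\in\mathbb{R}^M$, which is shared by its cluster and does not change with time. At time $i\ge1$ it observes a regressor $\bu_{k,i}\in\mathbb{R}^M$ and the scalar
\begin{align}
\bd_{k,i}=\bu_{k,i}^T\bw_k^\circ+\bv_{k,i}. \label{eq:data}
\end{align}

\begin{Assumption}\label{as:u}
The regressors have mean zero, are independent across nodes and times, and have positive definite covariances $R_{u,k}=\E\bu_{k,i}\bu_{k,i}^T$.\footnote{The term used in \cite{WTH} is ``temporally white.'' As in \cite{TuSayed,CRS15}, it stands for independence over time, which is how it is used to obtain \cite[Eq.~(32)]{WTH}.}
\end{Assumption}

\begin{Assumption}\label{as:v}
The noise variables $\bv_{k,i}$ have mean zero and variance $\sigma_{v,k}^2$. They are independent across nodes, uncorrelated over time, and independent of the regressors.
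\end{Assumption}

\begin{Assumption}\label{as:w}
The vector $\bw^\circ=\Col{(\bw_k^\circ)_{k=1}^N}$ has a finite second moment and is independent of the regressors and noise.
\end{Assumption}

The last assumption is needed only for unbiasedness.

\begin{Assumption}\label{as:mean}
There is a vector $\overline{w}$ such that $\E\bw_k^\circ=\overline{w}$ for every $k$.
\end{Assumption}

\subsection{The MAIC Strategy}
Given step-sizes $\mu_k>0$ and arbitrary initial vectors $\bw_{k,0}=w_{k,0}$, MAIC computes
\begin{align}
\begin{cases}
\bm{\psi}_{k,i}=\bw_{k,i-1}+\mu_k\bu_{k,i}(\bd_{k,i}-\bu_{k,i}^T\bw_{k,i-1}),\\
\bm{\phi}_{k,i}=\sum_{\ell} g_{\ell k}\bm{\psi}_{\ell,i},\\
\bw_{k,i}=\sum_{\ell} a_{\ell k}\bm{\phi}_{\ell,i}.
\end{cases}\label{eq:maic}
\end{align}
The weights are fixed and non-negative, with $\sum_\ell g_{\ell k}=\sum_\ell a_{\ell k}=1$. Node $k$ places the weights $g_{\ell k}$ on itself and its neighbors in other clusters, and the weights $a_{\ell k}$ on itself and its neighbors in its own cluster. These support restrictions play no role below. The two averaging steps amount to one:
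\begin{align}
\bw_{k,i}=\sum_\ell c_{\ell k}\bm{\psi}_{\ell,i},\qquad
c_{\ell k}=\sum_n g_{\ell n}a_{nk}\ge0,\qquad \sum_\ell c_{\ell k}=1. \label{eq:c}
\end{align}

\section{Stability Analysis}\label{sec:analysis}
We now study the errors $\err_{k,i}=\bw_k^\circ-\bw_{k,i}$. MAIC is \emph{stable in the mean} if every $\E\err_{k,i}$ converges, as $i\to\infty$, to a limit that does not depend on the initial vectors. It is \emph{asymptotically unbiased} if these limits are zero.

\subsection{Mean Recursion at a Node}\label{ssec:recursion}
We measure the estimates from one reference point $\overline{w}$. This is the common mean if Assumption~\ref{as:mean} holds, and the origin otherwise. Let
\begin{align}
m_{k,i}=\E\bw_{k,i}-\overline{w},\qquad
H_k=I_M-\mu_kR_{u,k},\qquad
b_k=\mu_kR_{u,k}(\E\bw_k^\circ-\overline{w}). \label{eq:defs}
\end{align}
The regressor $\bu_{\ell,i}$ is independent of $\bw_\ell^\circ-\bw_{\ell,i-1}$, and $\E\bu_{\ell,i}\bv_{\ell,i}=0$. Hence \eqref{eq:data} and \eqref{eq:maic} give $\E\bm{\psi}_{\ell,i}-\overline{w}=b_\ell+H_\ell m_{\ell,i-1}$, and by \eqref{eq:c},
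\begin{align}
m_{k,i}=\sum_\ell c_{\ell k}\,(b_\ell+H_\ell m_{\ell,i-1}). \label{eq:mean}
\end{align}

\subsection{Mean Error Analysis}
Equation \eqref{eq:mean} says that, on average, node $k$ might as well copy the update of one node $\ell$, drawn with probability $c_{\ell k}$. Its estimate would then be the output of a single LMS filter that has been handed from node to node. This is why the single-node condition suffices.

\begin{Theorem}\label{thm:mean}
{\rm (Mean stability, \cite[Theorem~1]{WTH})} Under Assumptions~\ref{as:u}--\ref{as:w}, MAIC is stable in the mean whenever
\begin{align}
0<\mu_k<\frac{2}{\lambda_{\max}(R_{u,k})},\qquad k=1,\ldots,N. \label{eq:step}
\end{align}
Under Assumption~\ref{as:mean} in addition, it is asymptotically unbiased.
\end{Theorem}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:mean}.
\end{IEEEproof}

The proof also gives a rate. Whatever the weights, the means approach their limits within $O(\beta^i)$, where $\beta=\max_k\Norm{H_k}$ is the rate of the slowest isolated node.

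\subsection{Mean-Square Error Analysis}
The second theorem of \cite{WTH} is stated in terms of network matrices, so we introduce them now. Let $\bw_i$, $w_0$ and $\err_i$ stack the corresponding vectors of all nodes, let $\CalC=[c_{\ell k}]\otimes I_M$, and let $\bH_{k,i}=I_M-\mu_k\bu_{k,i}\bu_{k,i}^T$. Then \eqref{eq:maic} reads $\bw_i=\bF_i(\bw_{i-1})$, where
\begin{align}
\bF_i(x)=\bB_ix+\CalC^T\Col{(\mu_k\bu_{k,i}\bd_{k,i})_{k=1}^N},\qquad
\bB_i=\CalC^T\Diag{(\bH_{k,i})_{k=1}^N}. \label{eq:F}
\end{align}
As in \cite{WTH}, put
\begin{align}
\CalB=\E\bB_i,\qquad \CalE=\E\big[\bB_i^T\otimes\bB_i^T\big].
\end{align}
The definition of $\CalE$ presupposes that the fourth moments of the regressors are finite and constant in time, and we assume this for all mean-square statements.

MAIC is \emph{mean-square stable} if $\E\Norm{\err_i}^2$ converges to a finite limit that does not depend on $w_0$. This is the notion used in \cite[Appendix~B]{WTH}, where the contribution of the initial condition is required to vanish.

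\begin{Theorem}\label{thm:ms}
{\rm (Mean-square stability)} Under Assumptions~\ref{as:u}--\ref{as:w}, MAIC is mean-square stable if and only if $\rho(\CalE)<1$. In that case the whole matrix $\E\err_i\err_i^T$ converges.
\end{Theorem}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:ms}.
\end{IEEEproof}

This is \cite[Theorem~2]{WTH} without its hypothesis $\rho(\CalB)<1$. Criteria of this form are classical for autoregressions with random coefficients \cite{NQ}. If all noise variances are positive, the criterion is unchanged when stability is taken to mean only that $\E\Norm{\err_i}^2$ is bounded; see the end of Appendix~\ref{app:ms}.

Taking $N=1$ shows that node $k$ is mean-square stable in isolation exactly when the matrix $K_k=\E[\bH_{k,i}\otimes\bH_{k,i}]$ has spectral radius less than one. The random walk carries this property over to the network.

\begin{Corollary}\label{cor:nodes}
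Under Assumptions~\ref{as:u}--\ref{as:w}, $\rho(\CalE)\le\max_k\rho(K_k)$. Consequently, if every node is mean-square stable in isolation, then MAIC is mean-square stable for all weights.
\end{Corollary}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:nodes}.
\end{IEEEproof}

For single-task networks, this conclusion is reached in \cite{TuSayed} under a small step-size approximation, and a locally checkable sufficient condition is given in \cite{GL}.

\section{Comparison with Earlier Proofs}\label{sec:compare}
The earlier proofs of Theorem~\ref{thm:mean} are not long, and ours rests on the same two facts: the weights are probabilities, and $\Norm{H_k}<1$. The saving lies in how the two facts are combined.

The earlier proofs combine them in the network update, whose linear part is $\CalB$. This matrix need not be a Euclidean contraction. For example, if all nodes copy node~1, then $\Norm{\CalB}=\sqrt{N}\Norm{H_1}$. One therefore introduces a suitable norm on $\mathbb{R}^{MN}$ and establishes how the combination and adaptation operators act on it. Convergence then follows from the spectral radius criterion \cite{WTH,Sayed,CRS15} or from Banach's theorem \cite{ChenSayed}.

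In Appendix~\ref{app:mean}, the weights are absorbed into an expectation and are never estimated. Only products of symmetric $M\times M$ matrices remain, and the Euclidean norm handles these. Our series is the usual Neumann series in $\CalB$, expanded path by path, but nothing has to be proved about $\CalB$ in order to sum it. Indeed, $\rho(\CalB)\le\beta$ comes out as a consequence, since the last term of \eqref{eq:path} below is the $k$th block of $\CalB^i\Col{(m_{\ell,0})_{\ell=1}^N}$. Using one reference point for all nodes also removes the error recursions and the inter-cluster drift in \cite[Eqs.~(16)--(31)]{WTH}.

For Theorem~\ref{thm:ms}, the proof in \cite{WTH} expands a weighted squared error into six terms and vectorizes those that survive. It then bounds the correlation between error and drift by a second recursion, and controls a convolution of that correlation with powers of $\CalE$. Once the data are reversed, each increment is a product of two independent factors, and the single inequality \eqref{eq:incr} replaces these steps.

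\section{Conclusion}\label{sec:conclusion}
The mean of a MAIC estimate is the mean of one LMS filter carried along a random walk. This gives mean stability and unbiasedness from a single series. Reversing the data gives the mean-square criterion, and the two devices together show that cooperation preserves mean-square stability. Like the theorems of \cite{WTH}, our results concern fixed weights. They do not cover weights learned from the data, as in \cite[Algorithm~1]{WTH}, because the walk would then depend on the regressors.

\appendices
\section{Proof of Theorem~\ref{thm:mean}}\label{app:mean}
Let $\bk_0=k,\bk_1,\bk_2,\ldots$ be the random walk that steps from node $n$ to node $\ell$ with probability $c_{\ell n}$, and let $\E_k$ denote the average over this walk. Then \eqref{eq:mean} reads $m_{k,i}=\E_k[b_{\bk_1}+H_{\bk_1}m_{\bk_1,i-1}]$. Substituting this into itself until time $0$ is reached gives
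\begin{align}
m_{k,i}=\sum_{j=0}^{i-1}\E_k\big[H_{\bk_1}\cdots H_{\bk_j}\,b_{\bk_{j+1}}\big]
+\E_k\big[H_{\bk_1}\cdots H_{\bk_i}\,m_{\bk_i,0}\big], \label{eq:path}
\end{align}
where an empty product is $I_M$.

By \eqref{eq:step}, each symmetric matrix $H_\ell$ has its eigenvalues in $(-1,1)$. A product of $j$ of them therefore has norm at most $\beta^j$, where $\beta=\max_\ell\Norm{H_\ell}<1$. So the sum in \eqref{eq:path} converges as $i\to\infty$, and the last term, which alone involves the initial vectors, tends to zero. Since $\E\err_{k,i}=\E\bw_k^\circ-\overline{w}-m_{k,i}$, MAIC is stable in the mean. Under Assumption~\ref{as:mean} every $b_\ell$ is zero, so $\E\err_{k,i}=-m_{k,i}\to0$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:ms}}\label{app:ms}
We may take the regressors and noise to be i.i.d.\ over time. Indeed, when \eqref{eq:F} is iterated, each term of $\err_i$ contains at most one noise variable, and at most one factor $\bu\bu^T$ or $\bu\bv$ from each time instant. By Assumptions~\ref{as:u}--\ref{as:w}, $\E\err_i\err_i^T$ thus depends on the regressors and noise only through the noise variances and the second and fourth regressor moments. Replacing them by independent copies of those at time $1$ changes neither this matrix nor $\CalE$.

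Let $\bP_i=\bB_1\cdots\bB_i$ and $p_i=\E\Norm{\bP_i}_F^2$. By independence, $\CalE^i=\E[\bP_i^T\otimes\bP_i^T]$, whose entries are the expected products of two entries of $\bP_i$. Each is at most $p_i$ in modulus, and $p_i$ is the sum of $M^2N^2$ of them. Hence $p_i\to0$ if and only if $\rho(\CalE)<1$, and the decay is then geometric.

\emph{Sufficiency.} Feed in the first $i$ samples in reverse order, obtaining $\bz_i=\bF_1\circ\cdots\circ\bF_i(w_0)$. The samples of regressors and noise are i.i.d.\ and independent of $\bw^\circ$, so $\bw^\circ-\bz_i$ has the same law as $\err_i$. Since the maps are affine,
\begin{align*}
\bz_{i+1}-\bz_i=\bP_i\big(\bF_{i+1}(w_0)-w_0\big).
\end{align*}
The first factor depends only on the regressors up to time $i$, and is independent of the second. Therefore
\begin{align}
\E\Norm{\bz_{i+1}-\bz_i}^2\le p_i\,\E\Norm{\bF_1(w_0)-w_0}^2. \label{eq:incr}
\end{align}
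If $\rho(\CalE)<1$, then $\sum_i\sqrt{p_i}<\infty$, so $\bz_i$ converges in $L^2$. Adding $x$ to $w_0$ adds $\bP_ix$ to $\bz_i$, which leaves the limit unchanged. Hence $\E\err_i\err_i^T$ converges to a limit that does not depend on $w_0$.

\emph{Necessity.} Let $J_i(x)$ be the value of $\E\Norm{\err_i}^2=\E\Norm{\bw^\circ-\bz_i}^2$ when $w_0=x$. By the parallelogram law,
\begin{align*}
2\,\E\Norm{\bP_ix}^2=J_i(x)+J_i(-x)-2J_i(0).
\end{align*}
If MAIC is mean-square stable, the right-hand side tends to zero. Summing over the standard basis vectors $x$ gives $p_i\to0$, so $\rho(\CalE)<1$. \hfill$\blacksquare$

We finally check that, if every $\sigma_{v,k}^2>0$, boundedness of $J_i(w_0)$ for one $w_0$ already forces $\rho(\CalE)<1$. The vector $\bm{n}_j=\Col{(\mu_k\bu_{k,j}\bv_{k,j})_{k=1}^N}$ then has covariance at least $\delta I_{MN}$ for some $\delta>0$. The noise enters $\bz_i$ through the terms $\bP_j\CalC^T\bm{n}_{j+1}$, $0\le j<i$, which are orthogonal in $L^2$ to each other and to the rest of $\bw^\circ-\bz_i$. Thus $J_i(w_0)\ge\delta\sum_{j<i}\E\Norm{\bP_j\CalC^T}_F^2$, and boundedness makes the summands tend to zero. So does $p_{j+1}$, which is at most $\E\Norm{\bP_j\CalC^T}_F^2\cdot\E\max_k\Norm{\bH_{k,1}}^2$.

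\section{Proof of Corollary~\ref{cor:nodes}}\label{app:nodes}
Let $\gamma=\max_k\rho(K_k)$. Each $K_k$ is symmetric, so $\Norm{K_k}\le\gamma$. For a fixed path $k_1,\ldots,k_i$, the identity $\Norm{X}_F^2=\Vc(I_M)^T(X\otimes X)\Vc(I_M)$ and independence over time give
\begin{align*}
\E\Norm{\bH_{k_1,1}\cdots\bH_{k_i,i}}_F^2=\Vc(I_M)^TK_{k_1}\cdots K_{k_i}\Vc(I_M)\le M\gamma^i.
\end{align*}
Take the walk of Appendix~\ref{app:mean} to be independent of the data. For a unit vector $x=\Col{(x_\ell)_{\ell=1}^N}$, the $k$th block of $\bP_ix$ is $\E_k[\bH_{\bk_1,1}\cdots\bH_{\bk_i,i}\,x_{\bk_i}]$. By Jensen's inequality, its expected squared norm is at most $M\gamma^i$. Summing over $k$ and over the standard basis vectors $x$ gives $p_i\le M^2N^2\gamma^i$. The entries of $\CalE^i$ are at most $p_i$ in modulus, so $\rho(\CalE)\le\gamma$. The second claim follows from Theorem~\ref{thm:ms}. \hfill$\blacksquare$

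\end{document}
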